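# Least favorable measures under local volatility: the threshold √2

Claude

*Autonomous unpublished manuscript*

**Abstract:** An investor in a complete one-asset market knows only that the drift stays in a compact interval. For deterministic volatility, Schied showed that one "least favorable" measure is the worst case for all utility functions, and he left the case of local volatility open. We ask how much local volatility such a measure can tolerate. Let σ be time-homogeneous, bounded away from zero, and bounded with all its derivatives in the log-price. Then a least favorable measure exists exactly up to a positive critical horizon. If sup σ < √2 inf σ, this horizon is infinite for all sufficiently large drifts, and at short horizons every drift interval admits a least favorable measure. If σ is monotone or U-shaped and sup σ > √2 inf σ, then at every horizon some interval admits none. With several assets and analogous regularity, existence for all compact convex drift sets forces the covariance matrix to be constant.

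## 1 Introduction

An investor who maximizes $\inf_{Q\in\mathcal Q}E_Q[U(X_T)]$ usually faces a worst-case model that depends on $U$. Building on Huber and Strassen [7], Schied [11] identified a situation in which it does not. If $\mathcal Q$ contains a least favorable measure $Q_0$ equivalent to the pricing measure of a complete market, then every such investor acts as an expected utility maximizer under $Q_0$.

His main dynamic example is a Black–Scholes market whose drift is an arbitrary adapted process in a convex set [11, Proposition 3.3]. The proof uses the convexity of option prices, as in El Karoui, Jeanblanc-Picqué and Shreve [4], and needs deterministic volatility. Schied notes that path-dependent coefficients can destroy this convexity, and that the methods of Hobson [6] and Janson and Tysk [8] do not cover local volatility. He leaves that case undecided. Worst-case models with random coefficients have been studied for given utility functions by Chen and Epstein [2], Hernández-Hernández and Schied [5], and Knispel [9]. We know of no work that decides the local volatility case for all utility functions at once.

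This note asks a quantitative question: *by how much may the volatility vary before the least favorable measure disappears?* For skews and smiles, the answer is a factor of $\sqrt2$. Below this factor, the least favorable measure exists at all horizons when the drift is large. Above it, there are large drifts $a$ for which it exists only up to a horizon of order $1/|a|$. In particular, Schied's proposition fails for general local volatility, but it holds at short horizons for every regular σ that varies by a factor less than $\sqrt2$. With two or more assets, no variation of the covariance is tolerated. This last fact is akin to the rigidity of mutual fund theorems found by Schachermayer, Sîrbu and Taflin [10].

The positive result is the difficult one. It is a stochastic ordering that must hold at all quantiles and all horizons, which a large deviation principle does not provide. We reduce it to a transport inequality, and prove that inequality through an approximate conservation of energy along conditioned paths. Our integrations by parts are in the tradition of Bismut [1]. For conservation laws of conditioned diffusions, see Thieullen and Zambrini [12].

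Section 2 states the results. Section 3 gives a criterion for least favorability and applies it to examples. Section 4 proves the main theorem.

## 2 Main results

Let $\widehat W$ be a Brownian motion under $\widehat P$, with its augmented filtration on $[0,T]$. The bond is constant, and the stock satisfies $dS_t=\sigma(S_t)S_t\,d\widehat W_t$. The following assumption is in force throughout.

**Assumption 2.1** *The function $\varsigma(x):=\sigma(e^x)$ is smooth, it is bounded together with each of its derivatives, and $\inf\varsigma>0$.*

Given a compact interval $C$, let $\mathcal Q$ consist of the measures $Q^\alpha$ with
$$\frac{dQ^\alpha}{d\widehat P}=\exp\Big(\int_0^T\frac{\alpha_t}{\sigma(S_t)}\,d\widehat W_t-\frac12\int_0^T\frac{\alpha_t^2}{\sigma(S_t)^2}\,dt\Big),$$
where α is progressively measurable with values in $C$. Under $Q^\alpha$ the stock has drift α.

Following [11], we call $Q_0\in\mathcal Q$ *least favorable* if its density $Z=dQ_0/d\widehat P$ satisfies
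$$Q_0[Z\ge t]\le Q[Z\ge t]\qquad\text{for all }t>0,\ Q\in\mathcal Q.\tag{1}$$
Such a measure trivially exists if $C$ is a point or contains $0$.

**Theorem 2.2** *For each $a\neq0$ there is a critical horizon $T^*(a)\in(0,\infty]$, depending only on $a$ and σ, with the following property. If $C$ has positive length and $a$ is its point nearest to $0$, then $\mathcal Q$ admits a least favorable measure if and only if $T\le T^*(a)$. This measure is $Q^a$. Moreover:*

*(a) There is $c>0$ such that $T^*(a)\ge c/(1+|a|)$ for all $a\neq0$.*

*(b) If $\sup\sigma<\sqrt2\,\inf\sigma$, then $T^*(a)=\infty$ whenever $|a|$ is sufficiently large.*

*(c) If $\liminf_{s\downarrow0}\sigma(s)>\sqrt2\,\inf\sigma$, then there is $L<\infty$ such that $T^*(a)\le L/|a|$ for all sufficiently large positive $a$. If $\liminf_{s\uparrow\infty}\sigma(s)>\sqrt2\,\inf\sigma$, the same holds for all sufficiently negative $a$.*

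For $T\le T^*(a)$, Theorem 2.2 of [11] reduces every robust utility maximization problem to the classical one with drift $a$.

Call σ *U-shaped* if it is first nonincreasing and then nondecreasing.

**Corollary 2.3** *(a) If $\sup\sigma<\sqrt2\,\inf\sigma$, there is $T_0>0$ such that every compact interval $C$ admits a least favorable measure at every horizon $T\le T_0$.*

*(b) If σ is monotone or U-shaped and $\sup\sigma>\sqrt2\,\inf\sigma$, then at every horizon $T>0$ some compact interval admits none.*

**Proof:** In case (a), parts (a) and (b) of the theorem give $\inf_aT^*(a)>0$. In case (b), σ tends to its supremum at $0$ or at $\infty$, so part (c) applies. □

We do not decide the case of ratio exactly $\sqrt2$, nor that of larger ratios for shapes outside part (c), such as a hump. The restriction to large drifts in Theorem 2.2(b) cannot be dropped; see Proposition 3.4.

Now consider $d$ assets with $dS^i_t=S^i_t\sum_j\sigma^{ij}(S_t)\,d\widehat W^j_t$, where $\widehat W$ is $d$-dimensional. Assume that σ and each of its derivatives in the log-prices are bounded, and that $\Sigma=\sigma\sigma^\top$ is uniformly positive definite. For a compact convex $C\subset\mathbb R^d$, define $\mathcal Q$ as above, with integrand $\sigma^{-1}\alpha$.

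**Theorem 2.4** *Let $d\ge2$ and $T>0$. Every nonempty compact convex $C\subset\mathbb R^d$ admits a least favorable measure if and only if Σ is constant.*

## 3 Examples

We begin with a characterization of least favorability. Its first step holds in every dimension.

**Lemma 3.1** *The drift of a least favorable measure minimizes $|\sigma(S_t)^{-1}\alpha|$ over $\alpha\in C$, almost everywhere.*

**Proof:** By (1), $\widehat E[Z^{-1}dQ/d\widehat P]=E_Q[1/Z]\le E_{Q_0}[1/Z]=1$. Jensen's inequality gives $\widehat E[\log dQ/d\widehat P]\le\widehat E[\log Z]$. Hence the drift of $Q_0$ minimizes $\widehat E\int_0^T|\sigma^{-1}\alpha_t|^2dt$. □

Let $d=1$, and let $C$ and $a$ be as in Theorem 2.2. Then $Q^a$ is the only candidate. Put $\varepsilon=1/|a|$ and
$$Y_t=\operatorname{sgn}(a)\int_0^{\log S_{\varepsilon t}}\frac{dx}{\varsigma(x)}.$$
Regard $\gamma=1/\varsigma$ and $b=-\operatorname{sgn}(a)(\varsigma+\varsigma')/2$ as functions of the new variable $y$. They depend on $a$ only through its sign. Choose $G$ with $G'=\gamma$, and set
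$$\beta=\gamma+\varepsilon b,\qquad k=\tfrac12\gamma^2+\varepsilon(\gamma b+\tfrac12\gamma'),\qquad \Lambda_\tau=G(Y_\tau)-\int_0^\tau k(Y_t)\,dt.$$
By Itô's formula, there is a $Q^a$-Brownian motion $B$ such that
$$dY=\sqrt\varepsilon\,dB+\beta(Y)\,dt,\qquad d\Lambda=\sqrt\varepsilon\,\gamma(Y)\,dB+\tfrac12\gamma(Y)^2dt,\tag{2}$$
and $\varepsilon\log Z=\Lambda_{|a|T}-G(Y_0)$. We write $E_y$ for expectation under (2) with $Y_0=y$.

A *test function* is a smooth nondecreasing $f$ whose derivative has compact support. For such $f$, put
$$V(\tau,y)=E_y[f(\Lambda_\tau)],\qquad q(\tau,y)=E_y[f'(\Lambda_\tau)].$$
These functions are smooth, and the backward equation reads
$$V_\tau+kq=\tfrac\varepsilon2V_{yy}+\beta V_y.\tag{3}$$

**Proposition 3.2** *$Q^a$ is least favorable if and only if $V_y\ge0$ on $[0,|a|T]\times\mathbb R$ for every test function. Equivalently, $\Lambda_\tau$ is stochastically increasing in $Y_0$ for every $\tau\le|a|T$.*

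**Proof:** Let $\bar\tau=|a|T$ and $F(\tau,y,\ell)=E_y[f(\ell+\Lambda_\tau)]$. Under $Q^\alpha$, the process $Y$ has the additional drift $\delta_t=(\alpha_{\varepsilon t}/a-1)\gamma(Y_t)\ge0$. Itô's formula gives
$$E_{Q^\alpha}[f(\Lambda_{\bar\tau})]-E_{Q^a}[f(\Lambda_{\bar\tau})]=E_{Q^\alpha}\int_0^{\bar\tau}\delta_t\,F_y\Big(\bar\tau-t,\,Y_t,\,-\int_0^tk(Y_r)\,dr\Big)dt.$$
Translates of test functions are test functions, so the condition is sufficient.

Conversely, let α be the other endpoint of $C$ where $F_y<0$, and $a$ elsewhere. Then (1) forces $F_y\ge0$ almost everywhere along the process. Apply this to all rational translates of $f$. Since $F_y$ is continuous and $Y_t$ has full support for $t>0$, we obtain $F_y\ge0$ on $[0,\bar\tau]\times\mathbb R^2$. □

The horizons satisfying this condition form a closed interval starting at $0$. Its right endpoint is $T^*(a)$.

### 3.1 Skews

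**Example 3.3** Let σ decrease from a level $\sigma_+$ at low prices to 20% at high prices. If $\sigma_+$ is 28%, all drift intervals admit least favorable measures up to a common positive horizon. If $\sigma_+$ is 30%, there is no such horizon. The steepness of the skew plays no role in this distinction.

Large drifts can be exchanged for small volatilities. By a time change, the critical horizon of the model $\delta\sigma$ is $\delta^{-2}T^*(a/\delta^2)$. For fixed $a>0$ and small δ, it is therefore infinite in the first case and at most $L/a$ in the second. ◇

### 3.2 A small perturbation of the Black–Scholes model

**Proposition 3.4** *There are volatility functions, uniformly as close to $1$ as desired, for which $T^*(1/2)<\infty$.*

**Proof:** Let η be a small positive multiple of a smooth function that vanishes on $[0,\infty)$ and equals $\sin x$ on $(-\infty,-1]$. Define $\varsigma^{-2}=1+\eta'$. For $a=1/2$, the log-price $X$ has generator $\frac12\varsigma^2e^{-\eta}\partial_x(e^\eta\partial_x)$ in the original time scale.

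Suppose that $T^*(1/2)=\infty$. Taking means in Proposition 3.2 shows that
$$x\longmapsto\tfrac12(x+\eta(x))+\tfrac18E_x\int_0^t\eta'(X_r)\,dr$$
is nondecreasing for every $t$. Integrate against $\mu e^{-\mu t}dt$, where $\mu>0$. It follows that the bounded function $u(x)=E_x\int_0^\infty e^{-\mu t}\eta'(X_t)\,dt$ satisfies $u'(0)\ge-4$. It also solves
$$(e^\eta u')'=2e^\eta(1+\eta')(\mu u-\eta').$$
On $[0,\infty)$ this gives $u(x)=u(0)e^{-\sqrt{2\mu}x}$, so $u(0)\le4/\sqrt{2\mu}$.

Now integrate the equation over $[-r,0]$. The integral of $e^\eta\eta'$ stays bounded, while that of $e^\eta\eta'^2$ grows linearly. With positive constants independent of μ and $r$,
$$e^{\eta(-r)}u'(-r)\ge2cr-K-K\mu r\max_{[-r,0]}u^+.$$
As long as $u\le c/(K\mu)$ on $[-r,0]$, a further integration yields
$$u(-r)\le 4/\sqrt{2\mu}+K_1r-c_1r^2.$$
For small μ, the right-hand side is strictly below $c/(K\mu)$ for all $r$. The bound therefore persists for all $r$, which contradicts the boundedness of $u$. □

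### 3.3 Several assets

**Proof of Theorem 2.4:** If Σ is constant, then $\Sigma^{-1/2}\int\sigma\,d\widehat W$ is a Brownian motion generating the same filtration. Existence is then the constant-volatility case of [11, Proposition 3.3].

For the converse, let $X$ be the vector of log-prices. Fix $n\neq0$, and put $\varphi=1/(n\cdot\Sigma n)$ and $\alpha^0=\varphi\,\Sigma n$. Let $C$ be a ball in the hyperplane $\{n\cdot\alpha=1\}$ that contains $\alpha^0(x)+e$ for all $x$ and all $e\perp n$ with $|e|\le1$. By Lemma 3.1, the least favorable measure $Q_0$ has drift $\alpha^0(X_t)$.

Set $u(\tau,x)=\frac12E_x\int_0^\tau\varphi(X_t)\,dt$, computed with this drift. If $Z_t$ is the density process of $Q_0$, then $\log Z_t+u(T-t,X_t)$ is a $Q_0$-martingale. Since $(\alpha-\alpha^0)\cdot\Sigma^{-1}\alpha^0=0$ for $\alpha\in C$,
$$0\le E_{Q^\alpha}[\log Z]-E_{Q_0}[\log Z]=E_{Q^\alpha}\int_0^T(\alpha_t-\alpha^0(X_t))\cdot\nabla u(T-t,X_t)\,dt.$$
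Take $\alpha=\alpha^0-e\operatorname{sgn}(e\cdot\nabla u)$. By continuity and full support, $e\cdot\nabla u\equiv0$ for $\tau\le T$ and every $e\perp n$. Dividing $u$ by τ and letting $\tau\downarrow0$ shows that $n\cdot\Sigma(x)n=\phi_n(n\cdot x)$ for a smooth bounded function $\phi_n$.

For linearly independent $m$ and $n$, the parallelogram law gives
$$\phi_{m+n}(r+r')+\phi_{m-n}(r-r')=2\phi_m(r)+2\phi_n(r'),\qquad r,r'\in\mathbb R.$$
Applying $\partial_r\partial_{r'}$ shows that $\phi_{m+n}''$ is constant. Being bounded, $\phi_{m+n}$ is constant. Every nonzero vector is such a sum $m+n$, so Σ is constant. □

## 4 Proof of Theorem 2.2

The existence of $T^*(a)$ follows from Lemma 3.1 and Proposition 3.2. We treat the two shorter parts first.

**Proof of (a):** The derivative of $Y_t$ with respect to $Y_0$ is $\exp\int_0^t\beta'(Y_r)\,dr$. Thus $\partial\Lambda_\tau/\partial Y_0$ has the sign of
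$$\gamma(Y_\tau)-\int_0^\tau k'(Y_t)\,e^{-\int_t^\tau\beta'(Y_r)dr}\,dt.$$
Both $k'$ and $\beta'$ are $O(1+\varepsilon)$, so this is positive for $\tau\le c/(1+\varepsilon)$ with a suitable $c>0$. Now use $T=\varepsilon\tau$. □

By Girsanov's theorem, the law of $Y$ on $[0,\tau]$ has density
$$\exp\Big(\frac{\Lambda_\tau-G(y)}\varepsilon+R\Big),\qquad R=\int_y^{Y_\tau}b(r)\,dr-\frac\varepsilon2\int_0^\tau(b^2+b')(Y_t)\,dt,\tag{4}$$
with respect to the law of $y+\sqrt\varepsilon B$.

**Proof of (c):** For the relevant sign of $a$, choose $g_0,g_1>0$ and $y'$ such that
$$2g_0^2<g_1^2<\sup\gamma^2,\qquad\gamma\le g_0\ \text{ on }(-\infty,y'].$$
The theorems of Schilder and Varadhan [3, Theorems 5.2.3 and 4.3.1] give
$$\varepsilon\log E\big[e^{\Phi(y+\sqrt\varepsilon B)/\varepsilon}\big]\longrightarrow\sup_{\varphi_0=y}\Big(\Phi(\varphi)-\frac12\int_0^\tau\dot\varphi^2dt\Big)$$
for continuous path functionals Φ of at most linear growth. By Hölder's inequality, neither $R$ nor the $O(\varepsilon)$ part of $k$ affects such a limit. Hence (4) yields
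$$\varepsilon\log E_y[e^{-2\Lambda_\tau/\varepsilon}]\longrightarrow\mathcal S(\tau,y)-2G(y),\tag{5}$$
where
$$\mathcal S(\tau,y)=\sup_{\varphi_0=y}\int_0^\tau\Big(\gamma(\varphi)^2-\tfrac12\big(\dot\varphi+\gamma(\varphi)\big)^2\Big)dt.$$

The function $\mathcal S(\tau,y')-\frac12g_1^2\tau$ is continuous and vanishes at $\tau=0$. It tends to infinity, because a path can move to a point where $\gamma>g_1$ and rest there. Let $L$ be the first time it equals $3g_0$.

Put $y=y'-1$ and $\Delta=G(y')-G(y)\le g_0$, and consider paths from $y$ on $[0,L]$. A path that never reaches $y'$ earns at most $g_0^2L\le\mathcal S(L,y')-3g_0$. A path that first reaches $y'$ at time θ earns at most
$$\tfrac12g_0^2\theta-\frac1{2\theta}-\Delta+\mathcal S(L-\theta,y')\le\mathcal S(L,y')-\Delta-\sqrt{g_1^2-g_0^2}.$$
Here we used $\mathcal S(L-\theta,y')\le\mathcal S(L,y')-\frac12g_1^2\theta$, which follows from the choice of $L$.

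Since $\sqrt{g_1^2-g_0^2}>g_0\ge\Delta$, we conclude that $\mathcal S(L,y)<\mathcal S(L,y')-2\Delta$. By (5), $E_y[e^{-2\Lambda_L/\varepsilon}]<E_{y'}[e^{-2\Lambda_L/\varepsilon}]$ for small ε. Thus $\Lambda_L$ is not stochastically increasing in $Y_0$. □

Part (b) rests on the following inequality. By (a), there is $\tau_0>0$ such that $V_y\ge0$ for $\tau\le\tau_0$ and all $\varepsilon\le1$.

**Proposition 4.1** *Suppose that $\sup\gamma^2<2\inf\gamma^2$. If ε is sufficiently small, then*
$$\mathcal I:=\varepsilon V_{\tau y}+2\beta\,(V_\tau+kq)\ge0$$
*for all test functions, all $y$, and all $\tau\ge\tau_0$.*

**Proof of (b):** Let $p=V_y$. By (3), $\mathcal I=\varepsilon(p_\tau+\beta p_y)+2\beta^2p$. Along the solutions of $dy/d\tau=\beta(y)$, we therefore have $dp/d\tau\ge-2\beta^2p/\varepsilon$ for $\tau\ge\tau_0$. Since $p(\tau_0,\cdot)\ge0$, the function $p$ stays nonnegative. □

It remains to prove Proposition 4.1. We express $\mathcal I$ through the initial and final slopes of the path, weighted by $f'(\Lambda_\tau)$. Conservation of energy relates the squares of these slopes. The same law, applied near a maximum or minimum of the path, controls their signs.

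**Notation.** Fix $f$, $y$ and $\tau\ge\tau_0$. Put $h=\varepsilon^{1/3}$, which we assume to be small, with $10h<\tau_0$. Constants in $O(\cdot)$ and $\lesssim$ depend only on σ, and never on $f,y,\tau$ or ε. For a path functional Φ, write
$$\langle\Phi\rangle=E_y[f'(\Lambda_\tau)\Phi].$$

For a time interval $I$, let $v_I$ be the slope of the chord of $Y$ over $I$. Let $\zeta_I$ be the bridge, that is, $Y$ minus this chord, and put $D_I=h^{-2}\|\zeta_I\|_\infty$. If $I'\subset I$ has length at least $h$, then
$$|v_{I'}-v_I|\le2hD_I,\qquad D_{I'}\le2D_I.\tag{6}$$
We use the intervals
$$I_0=[0,5h],\qquad J_0=[\tau-5h,\tau],\qquad I_t=[t-2h,t+2h]\quad(2h\le t\le\tau-4h),$$
and abbreviate
$$v=v_{I_0},\qquad w=v_{J_0},\qquad z=Y_\tau,\qquad M=(1+v^2+w^2)^{1/2}.$$
Approximate maxima and minima will be selected by the probability densities
$$\chi^\pm_t=e^{\pm Y_t/h^2}\Big/\int_0^\tau e^{\pm Y_r/h^2}dr,\qquad 0\le t\le\tau.$$

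**A change of variables.** Let $J=[\tau-s',\tau]$ with $h\le s'\le5h$. Describe the path by its restriction to $[0,\tau-s']$, the bridge $\zeta_J$, and $z$. With the first two fixed,
$$\Gamma:=\frac{\partial\Lambda_\tau}{\partial z}=\gamma(z)-\int_J\frac{r-\tau+s'}{s'}\,k'(Y_r)\,dr=\gamma(z)+O(h)$$
is bounded away from zero. We may therefore replace the coordinate $z$ by $\lambda=\Lambda_\tau$. By (4),
$$\langle\Phi\rangle=\int f'(\lambda)\,e^{(\lambda-G(y))/\varepsilon}\,\mathbb E[\Phi e^H]\,d\lambda,\qquad H=-\frac{s'v_J^2}{2\varepsilon}-\frac12\log(2\pi\varepsilon s')+R-\log\Gamma.\tag{7}$$
Here $\mathbb E$ integrates the first two coordinates under the law of $y+\sqrt\varepsilon B$.

For fixed ε and τ, the endpoint $z$ is bounded when $\lambda\in\operatorname{supp}f'$. The derivatives below grow at most polynomially in Gaussian variables, which justifies differentiating under the integrals.

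**Lemma 4.2** *Let $J$ be as above. Let $I$ be either $J$ or a subinterval of $[0,\tau-s']$ of length at most $5h$. If Ψ is $1$ or one of the $\chi_t^\pm$, then*
$$\langle\Psi D_I^2\rangle\lesssim\langle\Psi(1+v_J^2)\rangle.$$

**Proof:** In (7), freeze λ and all path coordinates except $\zeta_I$. Under $\mathbb E$, this bridge is independent of the frozen data. The variable $D=D_I$ is $\sqrt{|I|/h}$ times the supremum norm of a standard Brownian bridge, so it has uniformly Gaussian tails.

Mark the values at $\zeta_I=0$ by a circle. At fixed $z$, the bridge changes $\Lambda_\tau$ by $O(h\min(1,h^2D))$. Hence
$$|z-z^\circ|\lesssim h\min(1,h^2D),\qquad|v_J-v_J^\circ|\lesssim\min(1,h^2D).$$
Consequently $s'v_J^2/2\varepsilon$ changes by $O((1+|v_J^\circ|)D)$. The path moves only on $I\cup J$, and by $O(h^2D)$, so $R$, $\log\Gamma$ and $\log\Psi$ change by $O(D)$.

Thus $\log(\Psi e^H)$ differs from its value at $\zeta_I=0$ by at most $mD$, where $m\lesssim1+|v_J^\circ|$. Let $\widetilde{\mathbb E}$ be expectation over the bridge with density proportional to $\Psi e^H$. For a small constant $c>0$, Jensen's inequality gives
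$$c\,\widetilde{\mathbb E}[D^2]\le\log\frac{\mathbb E[e^{cD^2+mD}]}{\mathbb E[e^{-mD}]}\lesssim1+m^2\lesssim\widetilde{\mathbb E}[1+v_J^2].$$
The last step uses $|v_J-v_J^\circ|\lesssim1$. Now integrate over the frozen data. □

Apply the lemma first with $J=J_0$. Then apply it with $s'=2h$ and $I=I_t$, using (6) to compare $v_J$ with $w$. Since $\int\chi_t^\pm dt=1$, we obtain
$$\langle D_{I_0}^2\rangle+\langle D_{J_0}^2\rangle+\int_{2h}^{\tau-4h}\langle\chi^\pm_tD_{I_t}^2\rangle\,dt\lesssim\langle M^2\rangle.\tag{8}$$

The next lemma is the conservation law. It says that, where γ takes the value $g$, the squared slope of the path is close to
$$\mathsf e(g):=w^2+w\,\frac{g^2-\gamma(z)^2}{\gamma(z)}.$$

**Lemma 4.3** *Let either $t=0$ and $\Psi=1$, or $2h\le t\le\tau-4h$ and $\Psi=\chi_t^\pm$. Put $N=1+|v_{I_t}|+|w|+D_{I_t}+D_{J_0}$. Then*
$$\big\langle\Psi\,|v_{I_t}^2-\mathsf e(\gamma(Y_t))|\big\rangle\lesssim\sqrt h\,\langle\Psi N^2\rangle.$$

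**Proof:** We transfer time between two windows. For $s\in[h,2h]$, put $s'=3h-s$, $I=[t,t+s]\subset I_t$ and $J=[\tau-s',\tau]\subset J_0$. The stretch between $I$ and $J$ has a length independent of $s$. Describe the path by:

- its restriction to $[0,t]$, and its increments on the stretch between the windows;
- standard bridges $\omega,\omega'$ on $[0,1]$, so that $\zeta_I$ and $\zeta_J$ are time-rescaled copies of $\sqrt{\varepsilon s}\,\omega$ and $\sqrt{\varepsilon s'}\,\omega'$;
- the increment $\Delta=Y_{t+s}-Y_t$, and λ.

Give the first two groups their Gaussian laws and the last Lebesgue measure. This reference measure does not depend on $s$. Formula (7) then holds with $H$ replaced by
$$\widetilde H=H-\frac{\Delta^2}{2\varepsilon s}-\frac12\log(2\pi\varepsilon s).$$

A dot will denote $d/ds$ at fixed coordinates. By time-homogeneity, the parts of the path outside $I\cup J$ contribute constants to all time integrals. At fixed $z$, (6) therefore gives
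$$\partial_s\Lambda_\tau=-\tfrac12\gamma(Y_t)^2+\tfrac12\gamma(z)^2+O(hN).$$
Indeed, the averages of $k$ over the two windows give the main terms, and rescaling the bridges contributes $O(h^2N)$. Keeping λ fixed thus requires
$$\dot z=\frac{\gamma(Y_t)^2-\gamma(z)^2}{2\gamma(z)}+O(hN).$$

The two quadratic terms of $\varepsilon\widetilde H$ have derivative $\frac12v_I^2-\frac12v_J^2-v_J\dot z$. On each window, parametrized by $[0,1]$, the path moves at rate $O(N)$. Hence $R$ and $\log\Gamma$ have derivatives $O(N)$, and $\log\Psi$ has derivative $O(N/h^2)$. The normalizing terms have derivatives $O(1/h)$. Since $\varepsilon=h^3$,
$$\varepsilon\frac d{ds}\log(\Psi e^{\widetilde H})=\tfrac12\mathcal E+O(hN^2),\qquad\mathcal E:=v_I^2-v_J^2-v_J\frac{\gamma(Y_t)^2-\gamma(z)^2}{\gamma(z)}.$$

The functional $\Phi=\mathcal E/(1+v_I^2+v_J^2)$ is bounded. From $\dot v_I=-v_I/s$ and $\dot v_J=(v_J+\dot z)/s'$ we get $\dot\Phi=O(N/h)$. Therefore
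$$\varepsilon\frac d{ds}\langle\Psi\Phi\rangle=\tfrac12\langle\Psi\Phi\mathcal E\rangle+O(h)\langle\Psi N^2\rangle.$$
All values of $s$ describe the same path law, so $\langle\Psi\rangle$ and $\langle\Psi N^2\rangle$ do not depend on $s$. The average of the left-hand side over $[h,2h]$ is $O(\varepsilon/h)\langle\Psi\rangle$. Hence, for some $s$,
$$\langle\Psi\Phi\mathcal E\rangle\lesssim h\langle\Psi N^2\rangle.$$
To finish, use $|\mathcal E|\le h^{-1/2}\Phi\mathcal E+h^{1/2}(1+v_I^2+v_J^2)$, and note that $\mathcal E=v_{I_t}^2-\mathsf e(\gamma(Y_t))+O(hN^2)$ by (6). □

Write $\gamma_0=\gamma(y)$ and $\gamma_1=\gamma(z)$, and let $\mathsf e_*$ be the minimum of $\mathsf e$ on $[\inf\gamma,\sup\gamma]$. Define
$$\Theta=2\gamma_0^3+\gamma_1w(v+\gamma_0),$$
$$\mathcal D=|v^2-\mathsf e(\gamma_0)|+\min(Mv,-Mw,\mathsf e_*)^++\min(-Mv,Mw,\mathsf e_*)^+.$$
The next lemma is deterministic. It is the only place in the proof of (b) where $\sqrt2$ enters.

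**Lemma 4.4** *If $\sup\gamma^2<2\inf\gamma^2$, there are $c,K>0$ such that $\Theta+K\mathcal D\ge cM^2$ for all $v,w\in\mathbb R$ and all $\gamma_0,\gamma_1\in[\inf\gamma,\sup\gamma]$.*

**Proof:** As functions of $(v,w,1)/M$, $\gamma_0$ and $\gamma_1$, both $\Theta/M^2$ and $\mathcal D/M^2$ extend continuously to a closed hemisphere times a square. By compactness, it suffices to show that the first is positive wherever the second vanishes.

On the equator, the vanishing of $\mathcal D/M^2$ forces $v/M=w/M\neq0$, and then $\Theta/M^2>0$.

At a finite point with $\mathcal D=0$, we have
$$v^2-\gamma_0^2=(w-\gamma_1)(w+\gamma_0^2/\gamma_1),\tag{9}$$
and $vw<0$ implies $\mathsf e_*\le0$. Suppose that $\Theta\le0$, so that $w\neq0$.

If $w>0$, then $v<-\gamma_0$, and (9) gives $w>\gamma_1$. Thus $\mathsf e(g)=w(w-\gamma_1+g^2/\gamma_1)>0$ for all $g$. This contradicts $vw<0$.

If $w<0$, then $v>-\gamma_0$. Were $v<\gamma_0$, (9) would give $\gamma_1|w|<\gamma_0^2$, and hence $\Theta>0$. So $v\ge\gamma_0$, and (9) gives $\gamma_1|w|\ge\gamma_0^2$. For every $g\in[\inf\gamma,\sup\gamma]$, it follows that
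$$\mathsf e(g)\ge\frac{|w|}{\gamma_1}\big(\gamma_0^2+\gamma_1^2-g^2\big)>0.$$
This again contradicts $vw<0$. □

**Proof of Proposition 4.1:** *Step 1: $2\mathcal I=\langle\Theta\rangle+O(h)\langle M^2\rangle$.*

By (2), $V_\tau=\frac12E_y[\gamma(z)^2(\varepsilon f''+f')(\Lambda_\tau)]$. Use the coordinates of (7) with $J=J_0$. We have $(\varepsilon f''+f')e^{\lambda/\varepsilon}=\varepsilon(f'e^{\lambda/\varepsilon})'$ and $\partial_\lambda=\Gamma^{-1}\partial_z$. An integration by parts in λ gives $V_\tau=\langle A\rangle$, where
$$A=\frac{\gamma(z)^2}{2\Gamma}\Big(w-\varepsilon\,\partial_z\Big(R+\log\frac{\gamma(z)^2}{\Gamma}\Big)\Big)=\tfrac12\gamma_1w+O(hM).$$

Next apply $\varepsilon\partial_y$, keeping λ, both bridges $\zeta_{I_0},\zeta_{J_0}$, and the path on $[5h,\tau-5h]$ fixed. The Gaussian density of $Y_{5h}$ contributes the factor $v$, and $e^{-G(y)/\varepsilon}$ contributes $-\gamma_0$. At fixed $z$ we have $\partial_y\Lambda_\tau=O(h)$, so $\partial_yz=O(h)$ and $\partial_yw=O(1)$. It follows that $\varepsilon\partial_yH=O(hM)$ and $\varepsilon\partial_yA=O(\varepsilon M)$. Thus
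$$\varepsilon V_{\tau y}=\big\langle\tfrac12\gamma_1w(v-\gamma_0)\big\rangle+O(h)\langle M^2\rangle.$$
The claim follows because $q=\langle1\rangle$, $\beta(y)=\gamma_0+O(\varepsilon)$ and $k(y)=\frac12\gamma_0^2+O(\varepsilon)$.

*Step 2: $\langle\mathcal D\rangle\lesssim\sqrt h\,\langle M^2\rangle$.*

The first term of $\mathcal D$ is covered by (8) and Lemma 4.3 with $t=0$.

For the second term, let $\xi_t$ be the maximum of $h^{-2}(Y_{t+r}-Y_t)^+$ over those $r=\pm h$ with $t+r\in[0,\tau]$. We have $\chi_t^+e^{(Y_{t+r}-Y_t)/h^2}=\chi^+_{t+r}$ and $(x^+)^2\le e^x$. Hence, on every path,
$$\int_0^\tau\chi_t^+\xi_t^2\,dt\le2.\tag{10}$$
This bound does not depend on the horizon. By (6),
$$\begin{aligned}
v&\le h(\xi_t+2D_{I_0})&&\text{if }t<2h,\\
-w&\le h(\xi_t+2D_{J_0})&&\text{if }t>\tau-4h,\\
|v_{I_t}|&\le h(\xi_t+2D_{I_t})&&\text{otherwise.}
\end{aligned}\tag{11}$$
For every $t\in[0,\tau]$, we therefore have
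$$\min(Mv,-Mw,\mathsf e_*)^+\le\begin{cases}v_{I_t}^2+|v_{I_t}^2-\mathsf e(\gamma(Y_t))|&\text{if }2h\le t\le\tau-4h,\\ hM(\xi_t+2D_{I_0}+2D_{J_0})&\text{otherwise.}\end{cases}$$

Multiply by $\chi_t^+$, integrate over $t$, and apply $\langle\cdot\rangle$. By (8), (10) and (11), the boundary range and the term $v_{I_t}^2$ contribute $O(h)\langle M^2\rangle$. The same three estimates give $\int_{2h}^{\tau-4h}\langle\chi_t^+N^2\rangle\,dt\lesssim\langle M^2\rangle$. Lemma 4.3 then bounds the remaining term by $O(\sqrt h)\langle M^2\rangle$.

The third term of $\mathcal D$ is treated in the same way, with $\chi^-$ in place of $\chi^+$ and $-Y$ in the definition of $\xi_t$.

*Step 3.* Steps 1 and 2 and Lemma 4.4 give
$$2\mathcal I\ge\big(c-O(\sqrt h)\big)\langle M^2\rangle.$$
This is nonnegative once ε is below a threshold that depends only on σ. Proposition 4.1 follows, and the proof of Theorem 2.2 is complete. □
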